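# Synchronization via Sampled Diffusions at a Polylogarithmic Update Rate under Polynomially Strong Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a sample-and-hold diffusion must be updated to synchronize $m$ identical systems with global Lipschitz constant $L_f$. The systems are coupled through all state components on a connected, undirected, unweighted graph, and only the event times may be designed. We prove that if the coupling strength satisfies $c\ge m^CL_f$, with $C$ an absolute constant, then on average $O(L_f\log^2m)$ updates per node and unit time suffice, whatever the graph. The event times are asynchronous and are fixed in advance from the whole graph. Convergence is global and exponential, with overshoot and disturbance gain polynomial in $c/L_f$. Conversely, every deterministic causal rule with gain polynomial in $m$ needs a worst-case rate $\Omega(L_f/\log m)$, even under continuous monitoring of the whole network. If all nodes update together and the node dimension exceeds $2m$, this lower bound is multiplied by the diameter.

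## I. Introduction

Diffusive coupling is the standard mechanism for synchronizing a network of dynamical systems. In a digital implementation, a node samples its diffusion term at certain events and holds the value until its next event. The number of events then measures the cost of synchronization.

Åström and Bernhardsson [1] showed that state-dependent sampling can outperform periodic sampling in a single loop, and [2], [3] developed event-triggered consensus. Lu, Han and Chen [4] treated nonlinear nodes under both continuous and discrete monitoring. They closed by asking how the number of updates depends on the rule and on the network structure. The survey [5] likewise points to the lack of guarantees on average communication rates.

Later, [6] compared level triggering with periodic triggering for noisy integrators under impulsive control, and [7] minimized the updates of integrators that do not know the graph. When the update law itself may be designed, fast and finite-time consensus schemes are known [8]–[10], and the diameter is the classical lower bound on synchronous rounds [8]. These results do not determine how few updates a given diffusion needs. With a common sampling period, the rate grows at least like the eigenratio of the Laplacian, which is of order $m^2$ on a path.

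Motivated by the question in [4], we ask for the smallest rate attainable by any rule. We consider globally Lipschitz nodes with full-state coupling on connected, undirected, unweighted graphs. We allow the coupling strength and the disturbance gain to be sufficiently large fixed powers of $m$. In this regime the answer is almost independent of the network structure:

$$
\Omega(L_f/\log m)\ \le\ \text{optimal worst-case update rate per node}\ \le\ O(L_f\log^2m).
$$

The lower bound covers all deterministic causal rules. The upper bound is attained by event times that do not depend on the states. For integrators, the same construction reduces the disagreement by a factor $\varepsilon$ with $O(m\log^2m\log(m/\varepsilon))$ events in total, at any coupling strength.

The difficulty is that a node cannot choose a neighbor, change its gain, or switch off its input. We show that timing nevertheless lets small groups of nodes perform general linear operations, and we assemble these into a multilevel solver for the Laplacian. Multilevel and randomized subspace corrections are due to earlier work, see [11], [12]. Nearly linear Laplacian solvers with unrestricted arithmetic are also known [13], [14], and level sets of graph resolvents were used for partitioning in [15]. We borrow these ideas and prove the statements that we need.

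Sec. II gives the model and the lower bounds, which allow continuous monitoring. Sec. III constructs the schedule, which needs only discrete monitoring. Sec. IV gives examples, and Sec. V concludes.

## II. Continuous-time Monitoring

Let $\mathcal G$ be a connected simple undirected graph on $V=\{1,\dots,m\}$, $m\ge2$, with degrees $d_i$ and diameter $D$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. We consider

$$
\dot x^i=f(x^i)+cv^i+w^i,\qquad v^i(t)=-\sum_{j}L_{ij}x^j(t^i_k),\quad t^i_k\le t<t^i_{k+1},\tag{1}
$$

where $x^i\in\mathbb R^n$, $c>0$ and $t^i_0=0$. The map $f$ satisfies $\|f(x)-f(x')\|\le L_f\|x-x'\|$ for a given $L_f>0$. The disturbance $w$ is measurable, with $\|w\|_\infty=\sup_{i,t}\|w^i(t)\|<\infty$. For $w=0$, this is the model of [4] with the identity as inner coupling matrix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\log$ has base 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We put $\delta(t)=\max_{i,j}\|x^i(t)-x^j(t)\|$.

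Fix $\mathcal G$, $c$ and $L_f$. A *rule* assigns to every $(n,f,x(0),w)$ event times without finite accumulation points. It is causal: the events in $[0,t]$ depend on $w$ only through its restriction to $[0,t)$. Thus a rule may know $f$ and observe all nodes continuously. It has *gain* $M$ if, in all cases,

$$
\limsup_{t\to\infty}\delta(t)\le M\|w\|_\infty/L_f .\tag{2}
$$

In particular, it synchronizes the undisturbed network. Let $N(T)$ be the number of events in $[0,T]$, summed over the nodes. The *update rate* $R$ of a rule is the supremum of $\liminf_{T\to\infty}N(T)/(mT)$ over $(n,f,x(0),w)$.

No rule has finite gain if $c\lambda_2\le L_f$. Indeed, for $f(x)=c\lambda_2x$ and $w=0$, an eigenvector for $\lambda_2$ is an equilibrium of (1) under any event times. Above this threshold we have the following bounds.

**Theorem 1.** *Let a rule have gain $M$, at any coupling strength.*

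1. *Its update rate satisfies $R\ge L_f/(3\ln(M+2))$. This rate is needed already for $n=1$.*
2. *If all nodes always update together, then $R\ge DL_f/(2\ln(M+2))$. This rate is needed for every $n>2m$.*
3. *If all nodes update together with a constant period, then $R\ge L_f\lambda_m/(2\lambda_2)$.*

*Proof.* For the first two items, take $f(x)=L_fx$ and put
$$\phi(s)=(e^{L_fs}-1)/L_f,\qquad T=\ln(M+2)/L_f.$$
Then $\phi(T)=(M+1)/L_f$.

(1). Form $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of nodes. For a pair $(i,j)$, let $\xi=x^i-x^j$. At each event of $i$ or $j$, set $w^i=-w^j=\pm1$ with the sign of $L_f\xi+c(v^i-v^j)$, taking $+1$ at zero. Hold these values until the next event of the pair. By causality and the absence of accumulation points, this defines $w$ for all time.

Just after an event of the pair, $|\dot\xi|\ge2$, and until its next event $\ddot\xi=L_f\dot\xi$. Hence $\xi$ changes by at least $2\phi(s)$ in time $s$. By (2), eventually $|\xi|\le\phi(T)$. So every pair eventually has events at most $T$ apart, and $R\ge1/(3T)$.

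(2). Take nodes $p,p'$ at distance $D$. At each time $lT$, choose a unit vector $\zeta$ orthogonal to the $2m$ vectors $x^i(lT),v^i(lT)$. On $[lT,(l+1)T)$, put $w^i=\zeta$ if $\operatorname{dist}(i,p)<D/2$, and $w^i=-\zeta$ otherwise.

After $k$ further common events, every node at distance less than $D/2-k$ from $p$ still has $\zeta^\top v^i=0$ and $\zeta^\top x^i(lT+s)=\phi(s)$. This follows by induction, since at each event such a node has the same $\zeta$-component as all its neighbors. The same holds near $p'$ with $-\phi$.

If the interval contains fewer than $D/2$ events, then $\delta((l+1)T)\ge2\phi(T)$. By (2), this happens only finitely often. Hence $R\ge D/(2T)$.

(3). Let $h$ be the period. For $f=0$ and $w=0$, convergence requires $|1-ch\lambda_m|<1$. Combine this with $c\lambda_2>L_f$. ∎

**Remark 1.** Item 2 adapts the usual diameter argument [8]. The fresh direction $\zeta$ prevents the rule from exploiting information carried by its event times. Items 2 and 3 also show that strong coupling does not by itself remove the dependence on the graph.

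## III. Discrete-time Monitoring

We now construct event times that nearly attain item 1. A node observes its neighbors only at its own events. Until Sec. III-E, we take $f=0$, $w=0$, $c=1$ and $n=1$.

### A. Words of events

Choose a root $o$ such that $V_0=V\setminus\{o\}$ is connected, for example a leaf of a spanning tree. Let $A$ be the principal submatrix of $L$ on $V_0$. With the convention $z_o=0$, put

$$
\langle z,z'\rangle=z^\top Az'=\sum_{\text{edges }ij}(z_i-z_j)(z'_i-z'_j),\qquad\|z\|_A^2=\langle z,z\rangle.\tag{3}
$$

Summing along a path to the root gives $z_i^2\le m\|z\|_A^2$. Hence the spectrum of $A$ lies in $[m^{-2},2m]$.

Orthogonality in $\mathbb R^{V_0}$ always refers to (3). Let $e_i$ be the coordinate vectors, and let $P_i$ be the orthogonal projection onto $e_i^\perp=\{z:(Az)_i=0\}$. For $B\subset V_0$, let $H_B$ be the space of vectors supported in $B$, and let $A_B$ be the principal submatrix on $B$.

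If the root stays at zero, the network has positions $z$ and held velocities $u$ in $\mathbb R^{V_0}$. They evolve by two kinds of *letters*:

$$
\text{wait }\tau>0:\ \ z\leftarrow z+\tau u;\qquad\text{event at }i:\ \ u_i\leftarrow r_i,\quad r=-Az.\tag{4}
$$

A *word* is a finite sequence of letters. Events with no wait between them are simultaneous, and repetitions among them may be merged. A *segment* is a consecutive part of a word, possibly cutting a wait.

We call a word *calm* if its matrix on $(z,u)$ has the form

$$
\begin{pmatrix}\Phi&X\\0&\Psi\end{pmatrix},\qquad\|\Psi\|_A\le1.\tag{5}
$$

A calm word takes states at rest to states at rest, and it does not amplify velocities. We call $\Phi$ its *action*. Concatenations of calm words are calm, and their actions compose.

**Lemma 1.** *Let a word have events only in $B$. If it is calm for the system (4) with matrix $A_B$, then it is calm for $A$. The maps $\Phi$ and $\Psi$ extend from $H_B$ by the identity on $H_B^\perp$.*

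*Proof.* Write $u=u'+u''$ with $u'\in H_B$ and $u''\in H_B^\perp$. Since $A_B$ is invertible, we can write $z=z'+z''$ with $z'\in H_B$ and $-(Az'')_i=u_i''$ for $i\in B$. The motion $(z''+tu'',u'')$ is unaffected by events in $B$, while $(z',u')$ follows the system with matrix $A_B$. This gives the claim for the velocities. If $u=0$, then $z''\in H_B^\perp$, which gives the claim for the action. ∎

For example, the word $\mathsf R_i=(\text{event }i,\ \text{wait }1/d_i,\ \text{event }i)$ has zero matrix for $B=\{i\}$. It is therefore calm, with $\Phi=\Psi=P_i$.

### B. Local linear operations

For $y\ne0$, the *stretch* $\Sigma_y(\lambda)$ multiplies $y$ by $\lambda$ and fixes $y^\perp$.

**Lemma 2.** *Let $i,j\in V_0$ be adjacent and let $\lambda\in\mathbb R$. There is a calm word on $\{i,j\}$, with $O(1)$ letters, whose action on $e_j^\perp$ is $\Sigma_{P_je_i}(\lambda)$.*

*Proof.* By Lemma 1, we may work with two nodes:
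$$r_j=-az_j+z_i,\qquad r_i=z_j-bz_i,$$
where $a=d_j$, $b=d_i$ and $ab>1$. It suffices to treat $\lambda\le0$, since a positive number is a product of two negative ones. Consider the word

$$
\mathsf R_j,\ \text{event }i,\ \text{wait }s,\ \text{event }i,\ \text{wait }t,\ \text{event }j,\ \text{wait }\tau,\ \text{event }j,\ \mathsf R_i,\ \mathsf R_j.\tag{6}
$$

Put $\mu=1-bs$, $q=s+\mu t$ and $a'=a-1/b$.

Start from any state. After the first $\mathsf R_j$, write $r_j=u_j=\nu$ and $r_i=\nu/b+\eta$. The next two events set $u_i$ to $\nu/b+\eta$ and then to $\nu/b+\mu\eta$. The following two set $u_j$ to

$$
\nu_1=(1-a'(s+t))\nu+q\eta,\qquad\nu_2=(1-a\tau)\nu_1+\tau(\nu/b+\mu\eta).
$$

Take $\tau=q/(aq-\mu)$, so that $\eta$ cancels from $\nu_2$. Using $\mu(s+t)=q-bs^2$, we get

$$
\nu_2=\psi\nu,\qquad\psi=1-\frac{(ab-1)s^2}{aq-\mu}.
$$

The final velocity is thus $\psi P_jP_iP_j$ applied to the initial velocity. So (6) is calm if $|\psi|\le1$.

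Now start at rest with $r_j=0$. Then $\nu=0$ and $\eta=-(ab-1)z_j$. During the wait $\tau$, node $j$ moves by $\theta\eta$, where $\theta=\tau q$. The last two words return the state to the line $r_j=0$ and divide $z_j$ by $ab$. This line is therefore multiplied by $(1-(ab-1)\theta)/(ab)$, which equals $\lambda$ for

$$
\theta=\frac{1-ab\lambda}{ab-1}\ge\frac1{ab-1}.
$$

It remains to choose positive waits that give this $\theta$. For small $\mu>0$, let $s=(1-\mu)/b$, and let $q$ be the larger root of $q^2=\theta(aq-\mu)$. As $\mu\downarrow0$, we have $s\to1/b$ and $q\to a\theta>1/b$. Hence $t=(q-s)/\mu$ and $\tau=\theta/q$ are positive for small $\mu$. Moreover,
$$1-\psi\to\frac{ab-1}{a^2b^2\theta}\in(0,1),$$
so every sufficiently small $\mu$ works. ∎

Call a word *elementary* if it is calm, has $O(1)$ letters, and has all its waits between $m^{-O(1)}$ and $m^{O(1)}$. Every segment of such a word has matrix norm at most $m^{O(1)}$.

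**Lemma 3.** *Let $B\subset V_0$ be connected, with $|B|\le8$, and let $p,p'\in B$. Let $\Theta$ be a linear map that fixes $H_B^\perp$ pointwise, maps $H_B$ into $H_B\cap e_{p'}^\perp$, and satisfies $\Theta e_p=0$. Suppose that the entries of $\Theta|_{H_B}$ are ratios of integers of size $m^{O(1)}$. Then $\Theta$ is the action of an elementary word on $B$.*

*Proof.* We first ignore the lengths of the waits. Call a map on $e_p^\perp$ *realizable* if it is the restricted action of a calm word on $B$ with $O(1)$ letters. Put $U_p=H_B\cap e_p^\perp$. Call $y\in U_p$ *free* if $y=0$ or all stretches along $y$ are realizable on $e_p^\perp$. Each step below composes a bounded number of maps and is used a bounded number of times.

*Step 1: if $y,y'$ are free and not orthogonal, all vectors in their span are free.* We may assume that they are independent. Choose orthonormal coordinates in their plane with $y\parallel(1,0)$ and $y'\parallel(\cos\varphi,\sin\varphi)$.

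For a positive definite $2\times2$ matrix $Z$, put $\iota(Z)=Z_{12}^2/\det Z$. Scale two such matrices to unit diagonal. One sees that if their values of $\iota$ agree, they differ only by a positive factor and a congruence by some $\Sigma_y(\lambda)=\operatorname{diag}(\lambda,1)$, $\lambda\neq0$. For $\mu\ge1$,
$$\iota(\Sigma_{y'}(\mu))=(\mu-1)^2\sin^2\varphi\cos^2\varphi/\mu$$
takes every value in $[0,\infty)$. Thus every positive definite matrix is a multiple of a product of three invertible stretches along $y,y'$.

Let $O$ be a rotation through an angle in $(-\pi/2,\pi/2)$. For large $t$, the matrix $Z=O\operatorname{diag}(t,1/t)$ has determinant 1 and trace above 2. Hence
$$Z=UEU^{-1}=(UEU^\top)(UU^\top)^{-1}$$
with $E$ positive diagonal. So $Z$ is a multiple of a product of six invertible stretches. It follows that $Z\Sigma_y(\lambda)Z^{-1}=\Sigma_{Oy}(\lambda)$ is realizable. The direction orthogonal to $y$ is reached by repeating the argument from a direction at angle $\pi/4$.

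*Step 2: if a subspace $U$ consists of free vectors, and $y$ is free and not orthogonal to $U$, then $U+\mathbb Ry$ consists of free vectors.* Choose $u'\in U$ with $\langle u',y\rangle\ne0$. For $u\in U$ and real $\beta,t$, both $u-tu'$ and $\beta y+tu'$ are free. Their inner product is nonzero for large $t$. By Step 1, their sum $u+\beta y$ is free.

*Step 3: if $U_p$ consists of free vectors for one $p\in B$, then every linear map $U_i\to U_j$ is realizable, for all $i,j\in B$.* Here maps are extended by the identity on $H_B^\perp$. By polar decomposition, a linear map of $U_p$ is a product of at most $\dim U_p$ stretches and $\dim U_p$ reflections. Reflections are stretches, so the map is realizable.

For adjacent $k,l\in B$, the projection $P_l$ maps $U_k$ bijectively onto $U_l$, because $e_l\notin e_k^\perp$. Composing along paths gives realizable bijections $U_i\to U_p$ and $U_p\to U_j$. Inserting a suitable map of $U_p$ between them proves the claim. In particular, every $U_i$ consists of free vectors.

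*Step 4: the hypothesis of Step 3 holds.* We use induction on $|B|$, the case $|B|=1$ being trivial. Remove a node $i$ so that $B'=B\setminus\{i\}$ is connected, and let $j\in B'$ be adjacent to $i$. Then
$$U_j=(H_{B'}\cap e_j^\perp)+\mathbb RP_je_i.$$
The first summand consists of free vectors by induction, and the second by Lemma 2. If $|B'|=1$, we are done. Otherwise $j$ has a neighbor $k\in B'$, and $\langle P_je_i,P_je_k\rangle=A_{ik}-1/d_j<0$. So Step 2 applies.

Since $\Theta=\Theta P_p$, prefixing $\mathsf R_p$ now gives a calm word with $O(1)$ letters and action $\Theta$.

*Step 5: the waits.* We use the Tarski–Seidenberg theorem [16]: a first-order formula over the reals with integer coefficients is equivalent to a Boolean combination of sign conditions on integer polynomials.

There are finitely many patterns of $O(1)$ letters on at most eight nodes. For each size of $B$, consider the assertion that some pattern, with waits in $[1/K,K]$, is calm for $A_B$ and has action $\Theta|_{H_B}$. This is one fixed formula. Its variables are $K$, the entries of $A_B$, and the numerators and denominators of $\Theta|_{H_B}$.

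Eliminate the quantifiers and substitute the integer data. We obtain polynomials in $K$ with integer coefficients of size $m^{O(1)}$. By Cauchy's root bound, the nonzero ones have no roots beyond $m^{O(1)}$, so the truth value is constant from there on. The assertion is true for all large $K$. It is therefore true for some $K=m^{O(1)}$. ∎

### C. Multilevel corrections

We next find a random direction whose support has bounded expected size, but which correlates with every state.

**Lemma 4.** *There is a random pair $(y,S)$, taking finitely many values, with the following properties. The set $S\subset V_0$ is connected or empty, $y\in H_S$, and $\|y\|_A\le1$. The entries of $y$ are integer multiples of $m^{-k_0}$, for an absolute integer $k_0$. Moreover,*

$$
\mathbb E|S|\le3,\qquad\mathbb E\langle y,z\rangle^2\ge\chi\|z\|_A^2\ \text{ for all }z,\qquad\chi^{-1}=O(m\log^2m).
$$

*Proof.* Let $\mathcal T$ be the set of powers of two in $[1/(2m),2m^2]$. For $t\in\mathcal T$ and $\alpha\in V_0$, put $g=g_{t,\alpha}=(I+tA)^{-1}e_\alpha$. Every eigenvalue $\lambda$ of $A$ has $t\lambda\in[1,2]$ for some $t\in\mathcal T$, and then $t\lambda/(1+t\lambda)^2\ge2/9$. Therefore

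$$
\sum_{t,\alpha}t\langle g_{t,\alpha},z\rangle^2=\sum_tt\|(I+tA)^{-1}Az\|^2\ge\tfrac29\|z\|_A^2.\tag{7}
$$

The matrix $I+tA$ is an M-matrix with column sums at least 1. Hence $g\ge0$ and $\sum_ig(i)\le1$.

Let $J=\lceil\log m\rceil$, and cut $g$ into layers. For $1\le l\le J$, put
$$h_l=2^{-l},\qquad g^l=\min\{(g-h_l)_+,h_l\},\qquad S_l=\{i:g(i)>h_l\}.$$
For the last layer, put $h_{J+1}=2^{-J}$, $g^{J+1}=\min\{g,2^{-J}\}$ and $S_{J+1}=V_0$. Then

$$
\sum_lg^l=g,\qquad\sum_lh_l=1,\qquad\sum_lh_l|S_l|\le2\sum_ig(i)+1\le3.\tag{8}
$$

Each nonempty $S_l$ is connected. Otherwise, $l\le J$ and some component misses $\alpha$. At a maximum point $i$ of $g$ on that component, $(Ag)_i\ge0$ and $g(i)>0$. This contradicts $g(i)+t(Ag)_i=0$.

Each layer is a nondecreasing 1-Lipschitz function of $g$ that vanishes at zero. So (3) gives
$$\|g^l\|_A^2\le\langle g^l,g\rangle=(g^l)^\top(e_\alpha-g)/t\le h_l/t.$$

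Choose $t$ and $\alpha$ uniformly, and choose $l$ with probability $h_l$, all independently. Put $S=S_l$ and $y^0=\frac12\sqrt{t/h_l}\,g^l$. Then $\mathbb E|S|\le3$ and $\|y^0\|_A\le\frac12$. By Cauchy–Schwarz in $l$ and (7),

$$
\mathbb E\langle y^0,z\rangle^2=\frac{\sum_{t,\alpha,l}t\langle g^l_{t,\alpha},z\rangle^2}{4|\mathcal T||V_0|}\ge\chi_0\|z\|_A^2,\qquad\chi_0=\frac1{18m|\mathcal T|(J+1)}.
$$

Obtain $y$ by rounding the entries of $y^0$ down to multiples of $m^{-k_0}$. For a large absolute $k_0$, we have $\|y-y^0\|_A^2\le2m^{2-2k_0}\le\chi_0/4$. Thus $\|y\|_A\le1$. Since $\langle y,z\rangle^2\ge\frac12\langle y^0,z\rangle^2-\langle y-y^0,z\rangle^2$, the lemma holds with $\chi=\chi_0/4$. ∎

A correction along $y$ can be carried out at a cost proportional to $|S|$. One tour of $S$ accumulates an inner product with $y$, and a second tour subtracts the corresponding multiple of $y$.

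**Lemma 5.** *For each value of $(y,S)$, there is a concatenation of $O(|S|)$ elementary words on $S$ whose action $\Phi$ satisfies*

$$
\|\Phi z\|_A^2\le\|z\|_A^2-\tfrac12\langle y,z\rangle^2\quad\text{for all }z.\tag{9}
$$

*The action of any consecutive run of these elementary words has norm at most $m^{O(1)}$.*

*Proof.* If $S$ is empty, use the empty word. If $S=\{i\}$, use $\mathsf R_i$.

Otherwise, choose a maximal family of edges in $S$ such that no two of them meet or are joined by an edge. Call them *stations*. Every node of $S$ lies on an edge in $S$, so by maximality it is within distance two of a station, inside $S$.

The spaces $H_\sigma$ of different stations $\sigma$ are orthogonal. Let $Q_\sigma$ be the orthogonal projection onto $H_\sigma^\perp$, and let $Q=\prod_\sigma Q_\sigma$. For each station, name its nodes $i$ and $p$, and put
$$b_\sigma=d_pe_i+e_p,\qquad\kappa_\sigma(z)=\langle b_\sigma,z\rangle/\|b_\sigma\|_A^2.$$
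Then $b_\sigma\perp e_p$. We regard $\kappa_\sigma(z)$ as a number stored at the station.

Let $j_1,\dots,j_{N+1}=j_1$ be a tour around a spanning tree of $S$, where $N=2(|S|-1)$. Assign to $j_k$ a station $\sigma_k$ within distance two, with $\sigma_{N+1}=\sigma_1$. Put $y_k=y(j_k)$ at the first visit of a node, and $y_k=0$ at later visits. With $\sigma=\sigma_k$ and $\sigma'=\sigma_{k+1}$, define

$$
\begin{aligned}
F_kz&=Q_{\sigma'}Q_\sigma z+\big(\kappa_\sigma(z)+y_k\langle e_{j_k},Q_\sigma z\rangle\big)b_{\sigma'},\\
G_kz&=Q_{\sigma'}\big(Q_\sigma z-y_k\kappa_\sigma(z)e_{j_k}\big)+\kappa_\sigma(z)b_{\sigma'}.
\end{aligned}
$$

Both stations and $j_k$ lie in a connected set $B\subset S$ of at most eight nodes. The two maps preserve $H_B$ and fix $H_B^\perp$. They annihilate $e_p$ for the node $p$ of $\sigma$, and their ranges are orthogonal to $e_{p'}$ for the corresponding node $p'$ of $\sigma'$. Their entries on $H_B$ arise from $A_B$ and $y_k$ by $O(1)$ arithmetic operations, and $|y_k|\le m$. So Lemma 3 applies to them. It also applies to each $Q_\sigma$.

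Apply all the $Q_\sigma$, then $F_1,\dots,F_N$, then $G_1,\dots,G_N$, and finally all the $Q_\sigma$ again.

The first stage gives $\bar z=Qz$. By induction, the state after $F_k$ is
$$\bar z+\sum_{l\le k}y_l\langle e_{j_l},\bar z\rangle\, b_{\sigma_{k+1}}.$$
After $F_N$, the stored number is therefore $s=\langle y,\bar z\rangle=\langle Qy,\bar z\rangle$. Next, for every $z$,
$$\kappa_{\sigma'}(G_kz)=\kappa_\sigma(z),\qquad QG_kz=Qz-y_k\kappa_\sigma(z)Qe_{j_k}.$$
Thus $\Phi z=\bar z-sQy$. Since $\|Qy\|_A\le\|y\|_A\le1$,

$$
\|z\|_A^2-\|\Phi z\|_A^2\ge\|z-\bar z\|_A^2+s^2\ge\langle y,z-\bar z\rangle^2+\langle y,\bar z\rangle^2\ge\tfrac12\langle y,z\rangle^2.
$$

For the last assertion, a run meets at most four stages, so we may treat each stage separately, from an arbitrary input $z$. Projections do not increase $\|z\|_A$. After a step $F_k$ or $G_k$, write the state as $\tilde z+s\,b_{\sigma_{k+1}}$ with $\tilde z\perp H_{\sigma_{k+1}}$.

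Along a run of the $F_k$, the vector $\tilde z$ is an orthogonal projection of $z$, and each step changes $s$ by at most $m^{O(1)}\|z\|_A$. Along a run of the $G_k$, the number $s$ is constant, and each step increases $\|\tilde z\|_A$ by at most $m^{O(1)}|s|$. In both cases the initially stored number is at most $m^{O(1)}\|z\|_A$ in size, and there are at most $2m$ steps. ∎

### D. Removing the held velocities

The corrections contract states at rest. In (1), however, the nodes start with nonzero held inputs. We remove these by running the same word backwards, and then we treat the root.

For the full network, put $z_i=x^i-x^o$ for $i\in V_0$, and let $Y=(z,v)$, where $v$ contains all $m$ held inputs. Words with events in $V$ act linearly on $Y$.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that, with $K=m^{C_0}$, every $\mathcal G$ admits a word with the following properties:*

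1. *It has $O(m\log^3m)$ letters, all its waits are at least $1/K$, and its duration is at most $K$.*
2. *Its matrix on $Y$ has norm at most $1/(2m)$.*
3. *Every segment has matrix norm at most $K$.*

We call this word a *burst*.

*Proof.* Let $k\ge1$ be an integer, to be fixed at the end. No implied constant depends on $k$.

*States at rest.* Concatenate the words of Lemma 5 for $N=\lceil2\chi^{-1}\ln(3m^{2k+1})\rceil$ independent draws from Lemma 4. By (9), the total action satisfies
$$\mathbb E\|\Phi z\|_A^2\le(1-\chi/2)^N\|z\|_A^2.$$
Summing over an orthonormal basis gives $\mathbb E\|\Phi\|_A^2\le m^{-2k}/3$. By Markov's inequality, with probability at least $1/3$ we have both $\|\Phi\|_A\le m^{-k}$ and $\sum|S|\le9N$. Fix such a word $\mathsf W$. It has $O(km\log^3m)$ letters.

Any run of its elementary words consists of complete corrections, which are nonexpansive, and at most two incomplete ones. Its block $\Phi$ in (5) therefore has norm at most $m^{O(1)}$, and its block $\Psi$ is nonexpansive. Its block $X$ is a sum with one term for each elementary word. Each term is the product of a $\Phi$-block of a run, an elementary $X$-block, and a $\Psi$-block of a run. Hence every segment of $\mathsf W$ has norm at most $km^{O(1)}$.

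*Time reversal.* Put

$$
\Xi=\begin{pmatrix}0&A\\A&I\end{pmatrix},\qquad\Xi^{-1}=\begin{pmatrix}-A^{-2}&A^{-1}\\A^{-1}&0\end{pmatrix},\qquad E_i=e_ie_i^\top.
$$

The products of $\Xi$ with the matrices of the two letters in (4) are

$$
\begin{pmatrix}0&A\\A&I+\tau A\end{pmatrix},\qquad\begin{pmatrix}-AE_iA&A(I-E_i)\\(I-E_i)A&I-E_i\end{pmatrix}.
$$

Both are symmetric. So if a word has matrix $\mathcal M$, the reversed word has matrix $\Xi^{-1}\mathcal M^\top\Xi$. In particular, the segments of the reversal of $\mathsf W$ also have norm at most $km^{O(1)}$.

Let $\mathsf D$ be the reversal of $\mathsf W$ followed by $\mathsf W$. If $\mathcal M$ is the matrix of $\mathsf W$, then $\mathsf D$ has matrix $\mathcal D=\mathcal M\Xi^{-1}\mathcal M^\top\Xi$. This expression vanishes when $\Phi$ is replaced by zero in (5), because the lower right block of $\Xi^{-1}$ is zero. Consequently,

$$
\|\mathcal D\|\le m^{-k}(km)^{O(1)}.\tag{10}
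$$

*The root.* While the root has no events, $\gamma=v^o$ is constant. The variables
$$\hat z=z+\gamma A^{-1}\mathbf 1,\qquad u_i=v^i-\gamma$$
then obey (4). In the coordinates $(\hat z,u,\gamma)$, the word $\mathsf D$ acts by $\operatorname{diag}(\mathcal D,1)$. This change of coordinates and its inverse have norm at most $m^{O(1)}$. Define the burst as

$$
\mathsf D,\quad\text{event }o,\quad\text{wait }\frac{m-1}{md_o},\quad\text{event }o,\quad\mathsf D.\tag{11}
$$

Suppose first that $\mathcal D$ is replaced by zero. After the first $\mathsf D$, all velocities equal $\gamma$, and $-(Lx)_i=\gamma$ for $i\in V_0$. The entries of $Lx$ sum to zero, so the root samples $-(Lx)_o=-(m-1)\gamma$. During the wait, this quantity changes at rate $md_o\gamma$, and it ends at zero. The second root event thus sets $v^o=0$, and the second $\mathsf D$ gives $Y=0$.

By (10), the true matrix of (11) therefore has norm at most $m^{-k}(km)^{O(1)}$. For a sufficiently large absolute $k$, this is at most $1/(2m)$ for all $m\ge2$. With $k$ fixed, the other properties hold for a sufficiently large $C_0$. ∎

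### E. Synchronization

For general $n$, a word acts in the same way on every state component, so the bounds of Lemma 6 are unchanged. We have $\delta\le2\|Y\|$. Since all nodes sample at time zero, we also have $\|Y(0)\|\le m^{3/2}\delta(0)$. Dividing all waits by $c$ and repeating the burst $O(\log(m/\varepsilon)/\log m)$ times gives the following result.

**Theorem 2.** *Let $f=0$ and $w=0$ in (1). For every connected $\mathcal G$, every $c>0$ and every $\varepsilon\in(0,1)$, there is a list of*
$$O\big(m\log^2m\,\log(m/\varepsilon)\big)$$
*events, depending only on $\mathcal G,c,\varepsilon$, at the end of which $\delta\le\varepsilon\delta(0)$ for every $n$ and every initial state.*

For nonlinear nodes, strong coupling makes a burst so short that $f$ has little effect during it. The contraction from a group of bursts then pays for a long pause.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be connected and let $c\ge m^CL_f$. There are event times, depending only on $\mathcal G,c,L_f$ and repeating periodically after the initial sampling, such that:*

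1. *For every $n$, every globally $L_f$-Lipschitz $f$, every initial state and every bounded $w$, system (1) satisfies*
$$\delta(t)\le(c/L_f)^5\big(e^{-L_ft}\delta(0)+\|w\|_\infty/L_f\big),\qquad t\ge0.$$
2. *The update rate, averaged over time and nodes, is at most $CL_f\log^2m$.*
3. *Distinct event times are at least $1/(cm^C)$ apart.*

*Proof.* Put $\Lambda=c/L_f$. Take $C\ge3C_0+3$, so that $\Lambda\ge4mK^3$. In the scaled time $ct$, the vector $Y$ obeys the linear system of Lemma 6 with the extra term
$$\big(f(x^i)-f(x^o)+w^i-w^o\big)/c$$
in the equation for $z_i$. These terms have total norm at most $\|z\|/\Lambda+\omega$, where $\omega=2\sqrt m\|w\|_\infty/c$.

*One burst.* Let $Y_0$ and $Y_1$ be the states before and after a burst, and let $\bar Y$ be the supremum of $\|Y\|$ during it. Variation of constants and Lemma 6 give

$$
\bar Y\le K\|Y_0\|+K^2(\bar Y/\Lambda+\omega),\qquad\|Y_1\|\le\frac{\|Y_0\|}{2m}+K^2(\bar Y/\Lambda+\omega).
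$$

Hence

$$
\bar Y\le2K\|Y_0\|+2K^2\omega,\qquad\|Y_1\|\le\|Y_0\|/m+2K^2\omega.\tag{12}
$$

*One pause.* Consider a wait of scaled length $\Lambda\ln\Lambda$, starting from $Y_0$. The vector $v$ is constant, and $\|z\|$ grows at rate at most $\|z\|/\Lambda+\sqrt m\|v\|+\omega$. By Gronwall's inequality, throughout the pause,

$$
\|Y\|\le(1+\Lambda+\sqrt m\Lambda^2)\|Y_0\|+\Lambda^2\omega\le\Lambda^3(\|Y_0\|+\omega).\tag{13}
$$

*One period.* Let a period consist of $N_b=\lceil5\ln\Lambda/\ln m\rceil$ bursts followed by one pause. Since $N_bK\le\Lambda\ln\Lambda$, its real duration lies between $\ln\Lambda/L_f$ and $2\ln\Lambda/L_f$.

Let the period start from $Y_0$. By (12), the bursts end with $\|Y\|\le\Lambda^{-5}\|Y_0\|+4K^2\omega$. By (13), the period ends with
$$\|Y\|\le\Lambda^{-2}\|Y_0\|+\Lambda^4\omega.$$
The same estimates give $\|Y\|\le\Lambda\|Y_0\|+\Lambda^4\omega$ throughout the period. So in period number $l=0,1,\dots$,

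$$
\|Y(t)\|\le\Lambda^{1-2l}\|Y(0)\|+3\Lambda^5\omega\le\Lambda^3e^{-L_ft}\|Y(0)\|+3\Lambda^5\omega.
$$

Since $2m^{3/2}\le\Lambda^2$ and $12\sqrt m\le\Lambda$, item 1 follows.

The update rate is at most
$$\frac{N_b\,O(m\log^3m)}{m\ln\Lambda/L_f}=O(L_f\log^2m),$$
and every wait lasts at least $1/(cK)$ in real time. Enlarging $C$ gives items 2 and 3. ∎

**Remark 2.** For $c=m^CL_f$, the schedule has gain $m^{5C}$. By Theorem 1, no rule with that gain has a rate smaller by more than a factor $O(\log^3m)$. This holds even if the competing rule uses stronger coupling, knows $f$, and monitors every node continuously.

**Remark 3.** The schedule requires the whole graph at design time and an exact common clock. Its events are concentrated in short bursts, and its transients may be large. The exponent $C$ has not been computed. Some polynomial growth of $c$ is unavoidable, since on a path the necessary condition $c\lambda_2>L_f$ already forces $c=\Omega(m^2L_f)$. Theorem 3 does not cover the range between $L_f/\lambda_2$ and $m^CL_f$.

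## IV. Examples

### A. A two-node word

Take $a=b=2$ in (6), with $s=1/4$, $t=1/2$ and $\tau=1$. Start at rest at $(z_j,z_i)=(1,2)$. The three waits lead to
$$(1,5/4),\qquad(1,1/2),\qquad(-1/2,-1).$$
At the last point $r_j=0$, so node $j$ stops when it samples. The words $\mathsf R_i$ and $\mathsf R_j$ then leave the pair at rest at $(-1/8,-1/4)$. Timing alone has multiplied the state by $-1/8$. Here $\psi=5/8$, so the word is calm.

### B. Performance comparison

The Chua circuits simulated in [4] are continuous, piecewise linear and coupled through all components, so they belong to our class.

A path has $D=m-1$ and $\lambda_m/\lambda_2=\cot^2(\pi/2m)$. A square lattice has $D=2(\sqrt m-1)$ and $\lambda_m/\lambda_2=2\cot^2(\pi/(2\sqrt m))$. For $c=m^CL_f$ and gain $m^{5C}$, Theorems 1 and 3 give the following bounds on $R/L_f$.

| Rule | Path | Square lattice |
|---|---|---|
| Common constant period | $\Omega(m^2)$ | $\Omega(m)$ |
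| Any rule with common event times | $\Omega(m/\log m)$ | $\Omega(\sqrt m/\log m)$ |
| Schedule of Theorem 3 | $O(\log^2m)$ | $O(\log^2m)$ |
| Any rule | $\Omega(1/\log m)$ | $\Omega(1/\log m)$ |

The lower bounds are worst-case over the Lipschitz class, and the second row uses $n>2m$. The comparison is asymptotic, and no advantage is claimed for small networks.

## V. Conclusion

We considered globally Lipschitz systems under full-state sample-and-hold diffusion on connected, undirected, unweighted graphs. When the coupling strength and the gain are allowed to be sufficiently large powers of the network size, the best update rate per node equals $L_f$ up to logarithmic factors on every graph. In this regime, asynchronous timing removes the eigenratio and diameter barriers of simultaneous sampling, and state-dependent triggering can save only further logarithmic factors. It remains open whether such rates are attainable near the threshold $c\lambda_2=L_f$, with a general inner coupling matrix, or by rules that know the graph only locally.

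## References

[1] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[2] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, 2013.

[4] W. Lu, Y. Han, and T. Chen, "Synchronization in networks of linearly coupled dynamical systems via event-triggered diffusions," arXiv:1502.03602, 2015.

[5] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[6] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," *Nonlinear Anal. Hybrid Syst.*, art. 101494, 2024.

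[7] V. Sawant, D. Chakraborty, and D. Pal, "Asynchronous distributed consensus with minimum communication," arXiv:2305.02448, 2023.

[8] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, 2014.

[9] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

[10] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," arXiv:1206.0992.

[11] J. Xu, "Iterative methods by space decomposition and subspace correction," *SIAM Rev.*, vol. 34, 1992.

[12] M. Griebel and P. Oswald, "Greedy and randomized versions of the multiplicative Schwarz method," *Linear Algebra Appl.*, vol. 437, 2012.

[13] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

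[14] J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu, "A simple, combinatorial algorithm for solving SDD systems in nearly-linear time," *Proc. ACM STOC*, 2013.

[15] R. Andersen, F. Chung, and K. Lang, "Local graph partitioning using PageRank vectors," *Proc. IEEE FOCS*, 2006.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006, ch. 2.
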